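# When Are Mixed-Integer Rounding Enhanced Benders Cuts Exact? Circular Skill Networks with Class-Dependent Service Rates

Claude

*Autonomous unpublished manuscript*

We ask which skill networks allow mixed-integer rounding (MIR) of Benders cuts to recover the convex hull of the expected abandonment cost in one period of a multiclass service system. We assume that service rates depend only on the customer class. For *circular* networks, which include the long chain and all $k$-chains, we show that one round of MIR on the total head count gives the convex hull for any finite set of scenarios with integer workloads. For fractional workloads the same is true once each scenario has been convexified separately. In both cases single-period staffing is solvable in polynomial time. Among networks in which no two classes together reach every server type, only the circular ones have this convex hull property for all scenarios and all upper limits on staffing levels. The problem on the long chain becomes strongly NP-hard if one suitably chosen skill is added, if some server types are 10% slower, or if two overlapping shifts must be scheduled.

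*Key words:* service system staffing; stochastic integer programming; mixed-integer rounding; long chain; discrete convexity

## 1. Introduction

A multiskill service system must choose an integer number of servers of each type before demand is known. Bodur and Luedtke (2014) model this decision, together with shift scheduling, as a two-stage stochastic integer program. Their algorithm approximates one mixed-integer set per period, namely the epigraph of the expected abandonment cost over integer staffing vectors. It applies mixed-integer rounding (MIR) to pairs of Benders cuts, both within scenarios and after averaging over scenarios. On test systems with the long chain topology, this removes most of the integrality gap.

In this paper we ask whether the topology matters. For which skill networks does rounding give the whole convex hull, and which pairs of cuts must be rounded? For service rates that depend only on the customer class, we obtain the following answers.

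1. **Exactness.** Call a network circular if the server types can be placed on a circle so that each class is served by an arc, and no arc extends beyond another at both ends. On such a network it suffices to round, once, pairs of cuts whose slopes differ by a multiple of the all-ones vector. The starting cuts are Benders cuts if workloads are integer, and averages of single-scenario convex hull cuts otherwise (Theorem 2). Demands may be arbitrarily correlated.
2. **Tractability.** Single-period staffing on circular networks is solvable in polynomial time. With integer workloads and no staffing limits, its integrality gap is at most the cost of one server of the cheapest type, however many types there are (Corollaries 1 and 2).
3. **Necessity.** Suppose that upper limits on staffing levels are allowed. If no two classes together reach all server types, circularity is necessary for the exactness above (Theorem 3). Among all networks, Benders cuts alone are exact for all integer workloads precisely on the bipartite permutation graphs (Corollary 3).
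4. **Hardness.** Three small changes to the long chain each cause strong NP-hardness (Theorem 4). One of them is the integration of staffing with scheduling, already with three periods and two shifts.

The main step is Theorem 1. Given a fractional staffing vector with an integer total on a circular network, a single randomized rounding rule minimizes expected abandonment for every demand vector at once. Convexification therefore commutes with averaging over scenarios at such points.

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the positive results, and Section 5 proves the converse and hardness results. Section 6 works through a small example.

## 2. Literature review

The abandonment cost we use is the fluid approximation of Harrison and Zeevi (2005), and the long chain is due to Jordan and Graves (1995). Kim and Mehrotra (2015) use MIR to describe the convex hull of the mixed-integer recourse in a nurse staffing model. For general stochastic integer programs, Bodur et al. (2017) compare adding cuts before and after projecting out the recourse variables. Convexifying each scenario separately gives the dual decomposition bound of Carøe and Schultz (1999), which can be reached with Lagrangian cuts (Chen and Luedtke 2022). We identify networks on which a single family of disjunctions closes the gap left by that bound.

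The closest result we know for the staffing problem itself concerns inventory placement. Epstein and Ma (2024) divide a fixed integer stock among warehouses facing random integer demand. When each demand type has at most $d$ warehouses, they round the linear programming (LP) solution while keeping a fraction $1-(1-1/d)^d$ of its reward, and they show that this is tight over all networks. For the long chain their guarantee is $3/4$. We show that on the long chain nothing is lost (Remark 1).

Fixing the total to restore integrality is an idea of Bartholdi et al. (1980) for cyclic scheduling. Eisenbrand et al. (2008) use disjunctions on the total to describe integer hulls of circular-ones packing systems. These papers treat pure integer programs with a given circular constraint matrix. Here the circular structure has to be found in a recourse function, shared by all scenarios, and preserved under fractional data.

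Our rounding rule is systematic sampling (Madow 1949), whose connection with multimodular functions goes back to Hajek (1985). Related discrete convexity appears in single-skill scheduling (Koole and van der Sluis 2003) and in assemble-to-order systems (Zipkin 2016, Doğru et al. 2017). Yu and Küçükyavuz (2025) describe convex hulls of epigraphs of $L^\natural$-convex functions. We obtain $L^\natural$-convexity for each fixed head count, and we must also compare different head counts. The converse rests on Safe's (2021) forbidden submatrix theorem for $D$-circular matrices.

## 3. Problem formulation

Let $\mathcal I=\{1,\dots,I\}$ be the server types and $\mathcal J=\{1,\dots,J\}$ the customer classes. Class $j$ can be served by the nonempty set $N_j\subseteq\mathcal I$. We write $N(C)=\bigcup_{j\in C}N_j$ and $y(A)=\sum_{i\in A}y_i$. The vector of ones is $e$, so $e^Ty$ is the *head count* of a staffing vector $y$. All data are rational.

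Except in Theorem 4(b), every type in $N_j$ serves class $j$ at the same rate. We measure demand by the *load* $\lambda_j\ge0$, which is the customer count divided by this rate. With a penalty $p_j>0$ per unit of unserved load, the abandonment cost and its LP dual are

$$Q(y,\lambda)=\min_{v\ge0}\Big\{\sum_{j}p_j\Big(\lambda_j-\sum_{i\in N_j}v_{ij}\Big)^+:\ \sum_{j:\,i\in N_j}v_{ij}\le y_i,\ i\in\mathcal I\Big\}\tag{1}$$

$$=\max\{\gamma^T\lambda-\pi^Ty:\ \gamma_j\le p_j,\ \ \gamma_j\le\pi_i\ (i\in N_j),\ \ \pi\ge0\}.\tag{2}$$

Given scenarios $\lambda^1,\dots,\lambda^K$, put $q(y)=K^{-1}\sum_kQ(y,\lambda^k)$. Let $B=\{y:0\le y\le n\}$, where the *limits* $n_i$ are nonnegative integers or $\infty$, and let $B_m=\{y\in B:e^Ty=m\}$. We study the set

$$Z=\{(z,y):\ y\in B\cap\mathbb Z^I,\ z\ge q(y)\}.$$

With infinite limits, this is the set $Z_t$ of Bodur and Luedtke (2014). For $c\ge0$ and $\alpha>0$, the *staffing problem* is

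$$\nu_{\rm IP}=\min\{c^Ty+\alpha q(y):\ y\in B\cap\mathbb Z^I\}.\tag{3}$$

A *rounding* of $y\in B$ is a finitely supported random vector $Y$ in $B\cap\mathbb Z^I$ with mean $y$. Minimizing over roundings of $y$, define

$$\hat q(y)=\min_Y\mathbb E\,q(Y),\qquad \tilde q(y)=\frac1K\sum_k\min_Y\mathbb E\,Q(Y,\lambda^k).$$

Rational mixed-integer hulls are polyhedra (Meyer 1974), so these minima are attained and both functions are polyhedral and convex. The epigraph of $\hat q$ is $\operatorname{conv}(Z)$, whereas $\tilde q$ convexifies each scenario separately. We have $q\le\tilde q\le\hat q$, with equality at integer points.

If all loads are integer, then $\tilde q=q$. Indeed, (1) with $y\in B$ treated as a variable is then a network flow problem with integer data.

DEFINITION 1. The network is *circular* if the types can be numbered so that each $N_j$ equals $\{a_j,\dots,b_j\}$ modulo $I$, where $0\le b_j-a_j<I$, and there are no classes $j,l$ and integer $r$ with

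$$a_j<a_l+rI\quad\text{and}\quad b_l+rI<b_j.$$

It is *linear* if this can be done with $1\le a_j\le b_j\le I$ for all $j$.

The long chain, $N_j=\{j,j+1\}$ modulo $I$, is circular. So is the $k$-chain, $N_j=\{j,\dots,j+k-1\}$ modulo $I$. Dedicated, fully flexible and nested skill structures are linear. The linear networks are the bipartite permutation graphs (see Safe 2021, §1).

## 4. Solution methodology

Throughout this section the network is circular and its representation is given. Take $1\le a_j\le I$ and sort the classes lexicographically by $(a_j,b_j)$. Extend the endpoints to all $j\in\mathbb Z$ by $a_{j+J}=a_j+I$ and $b_{j+J}=b_j+I$. By Definition 1, both sequences are nondecreasing.

### 4.1. A reformulation of the second stage

Let $y\ge0$ have head count $m$. Extend $y$ periodically, and define its partial sums by $u_0=0$ and $u_i-u_{i-1}=y_i$ for $i\in\mathbb Z$. Then $u_{i+I}=u_i+m$. We think of type $i$ as owning the segment $[u_{i-1},u_i]$, and we give each class one segment of capacity.

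A *layout* for $y$ is a pair of real sequences $(s_j,t_j)_{j\in\mathbb Z}$ with

$$u_{a_j-1}\le s_j\le t_j\le u_{b_j},\qquad t_j\le s_{j+1},\qquad s_{j+J}=s_j+m,\qquad t_{j+J}=t_j+m.\tag{4}$$

LEMMA 1. *$Q(y,\lambda)$ is the minimum of $\sum_{j=1}^Jp_j(\lambda_j+s_j-t_j)^+$ over all layouts for $y$.*

*Proof.* Given a layout, let $v_{ij}$ be the length of $[s_j,t_j]\cap[u_{i-1},u_i]$, for $1\le j\le J$ and $a_j\le i\le b_j$. Class $j$ receives $t_j-s_j$ in total. The pieces taken from a given type $i\in\mathcal I$ can be translated by multiples of $m$ into $[u_{i-1},u_i]$. There they lie in distinct segments $[s_l,t_l]$, which have disjoint interiors. Their total length is therefore at most $y_i$, so $v$ is feasible in (1).

Conversely, let $v$ be feasible in (1). Extend $v$ and $w_j=\sum_iv_{ij}$ periodically. Classes $j,\dots,l$ use only types $a_j,\dots,b_l$, so

$$w_j+\dots+w_l\le u_{b_l}-u_{a_j-1}\qquad(j\le l).\tag{5}$$

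Define

$$s_l=\max_{j\le l}\{u_{a_j-1}+w_j+\dots+w_{l-1}\},\qquad t_l=s_l+w_l.$$

Replacing $j$ by $j-J$ changes the term in braces by $\sum_{r=1}^Jw_r-m\le0$, so the maximum exists. The term $j=l$ gives $s_l\ge u_{a_l-1}$, and (5) gives $t_l\le u_{b_l}$. The inequality $t_l\le s_{l+1}$ and the periodicity follow from the definition. This layout has the same cost as $v$. □

### 4.2. A rounding that is optimal for every scenario

Suppose that $y\in B$ has integer head count $m$. For $\tau\in[0,1)$, define

$$y_i^\tau=\lfloor u_i+\tau\rfloor-\lfloor u_{i-1}+\tau\rfloor.$$

Each $y_i^\tau$ is $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$, and $e^Ty^\tau=m$. For uniform $\tau$, this is a rounding of $y$ that takes at most $I$ values. The next theorem compares it with all roundings, including those whose head count is random.

THEOREM 1. *Let the network be circular and let $y\in B$ have integer head count. For every load vector $\lambda$ and every rounding $Y$ of $y$,*

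$$\int_0^1Q(y^\tau,\lambda)\,d\tau\le\mathbb E\,Q(Y,\lambda).\tag{6}$$

*Consequently, $\tilde q(y)=\hat q(y)=\int_0^1q(y^\tau)\,d\tau$.*

The proof uses the identity $x=\int_0^1\lfloor x+r\rfloor\,dr$, a discrete form of which underlies the formulations of Conforti et al. (2009). Its last step is the argument of Crandall and Tartar (1980) that order-preserving, integral-preserving maps are nonexpansive.

*Proof.* Let $M=e^TY$, so that $\mathbb EM=m\in\mathbb Z$. For a real random variable $X$ on the finite probability space of $Y$, define the number

$$R_\tau X=\int_0^1\Big\lfloor\,\tau+\mathbb E\lfloor X+r\rfloor\,\Big\rfloor\,dr.$$

This operator has five properties.

- (R1) If $X\le X'$, then $R_\tau X\le R_\tau X'$.
- (R2) $\int_0^1R_\tau X\,d\tau=\mathbb EX$.
- (R3) $R_\tau(X+x)=R_\tau X+x$ for every real constant $x$.
- (R4) $R_\tau(X+M)=R_\tau X+m$.
- (R5) If $X$ is integer valued, then $R_\tau X=\lfloor\tau+\mathbb EX\rfloor$.

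Properties (R1) and (R5) are immediate, and (R2) follows by applying the identity above twice. Property (R4) holds because both $M$ and its mean are integers. For (R3), the integrand $g(r)$ satisfies $g(r+1)=g(r)+1$. Hence $g(r)-r$ has period one, and $\int_0^1g(r+x)\,dr=\int_0^1g(r)\,dr+x$.

Let $U_i$ be the partial sums of $Y$, so that $\mathbb EU_i=u_i$. For each outcome choose an optimal layout $(S_j,T_j)$ for $Y$. By (R5), the numbers $R_\tau U_i=\lfloor u_i+\tau\rfloor$ are the partial sums of $y^\tau$. By (R1) and (R4), applying $R_\tau$ preserves every relation in (4). Thus $(R_\tau S_j,R_\tau T_j)$ is a layout for $y^\tau$.

Put $V_j=\max\{S_j+\lambda_j,T_j\}$. By (R1) and (R3),

$$(\lambda_j+R_\tau S_j-R_\tau T_j)^+\le R_\tau V_j-R_\tau T_j.$$

By (R2), the integral of the right side over $\tau$ is $\mathbb E(V_j-T_j)=\mathbb E(\lambda_j+S_j-T_j)^+$. Multiplying by $p_j$, summing over $j$, and using Lemma 1 proves (6).

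The same rounding therefore attains every minimum in the definitions of $\tilde q(y)$ and $\hat q(y)$. □

REMARK 1. On the long chain, Theorem 1 also holds with arbitrary linear assignment costs or rewards on the $v_{ij}$, where no class may receive more than its load. Put $s_j=u_j-v_{jj}$ and $t_j=u_j+v_{j+1,j}$. Apart from periodicity, feasibility becomes

$$s_j\le u_j\le t_j\le s_{j+1},\qquad t_j\le s_j+\lambda_j.$$

The operator $R_\tau$ preserves these relations, and by (R2) it preserves an affine objective on average. With integer demands and a fixed integer total, the placement LP of Epstein and Ma (2024) therefore has no integrality gap on the long chain.

### 4.3. Mixed-integer rounding on the head count

A *base cut* is an inequality $z\ge g(y)$ with $g$ affine and $g\le\tilde q$ on $B$. For integer loads, these are the inequalities implied by the Benders cuts and the bounds on $y$. In particular, convex combinations of Benders cuts are allowed.

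Consider two base cuts of the form

$$z\ge g(y),\qquad z\ge g(y)+\sigma(\eta-e^Ty),$$

with $\sigma>0$ and $\eta\notin\mathbb Z$. Their *head-count MIR inequality* is

$$z\ge g(y)+\sigma(\eta-\lfloor\eta\rfloor)(\lceil\eta\rceil-e^Ty).\tag{7}$$

This is inequality (18) of Bodur and Luedtke (2014) with scaling parameter $1/\sigma$. It holds at every point that satisfies the two cuts and has integer head count.

THEOREM 2. *For a circular network, $\operatorname{conv}(Z)$ is described by $y\in B$, the base cuts, and the inequalities (7) obtained from pairs of base cuts. In particular, with integer loads, one round of head-count MIR applied to the Benders relaxation gives the convex hull.*

*Proof.* All of these inequalities are valid for $Z$. Let $(\bar z,\bar y)$ satisfy them. We must show that $\bar z\ge\hat q(\bar y)$. If $e^T\bar y$ is an integer, then $\bar z\ge\tilde q(\bar y)=\hat q(\bar y)$ by Theorem 1.

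Otherwise let $m<e^T\bar y<m+1$ with $m$ integer. Choose an affine function $\ell\le\hat q$ on $B$ with $\ell(\bar y)=\hat q(\bar y)$. By Theorem 1, $\ell\le\tilde q$ on the nonempty sets $B_m$ and $B_{m+1}$. Minimize $\tilde q-\ell$ over each of these sets and dualize the head-count equation. LP duality gives real numbers $\sigma_0,\sigma_1$ such that

$$z\ge\ell(y)+\sigma_0(m-e^Ty),\qquad z\ge\ell(y)+\sigma_1(e^Ty-m-1)$$

are base cuts. If $\sigma_0\le0$ or $\sigma_1\le0$, the corresponding cut already gives $\bar z\ge\ell(\bar y)$.

If both are positive, the two cuts have the form required for (7), with

$$g(y)=\ell(y)+\sigma_1(e^Ty-m-1),\qquad \sigma=\sigma_0+\sigma_1,\qquad \eta=m+\sigma_1/\sigma.$$

Inequality (7) then reads $z\ge g(y)+\sigma_1(m+1-e^Ty)=\ell(y)$. □

### 4.4. Complexity and integrality gap

COROLLARY 1. *For circular networks with arbitrary rational loads, problem (3) and the separation problem for $\operatorname{conv}(Z)$ are solvable in polynomial time.*

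*Proof.* Replace each infinite limit by $\lceil\max_ke^T\lambda^k\rceil$, which does not change the optimal value. Fix an integer $m\in[0,e^Tn]$. Write the objective on $B_m$ as a function $F$ of $(u_1,\dots,u_{I-1})\in\mathbb Z^{I-1}$, with value $+\infty$ outside $B_m$. Applying Theorem 1 to a vector $Y$ that is uniform on two feasible points gives

$$F(u)+F(u')\ge F\Big(\Big\lfloor\frac{u+u'}2\Big\rfloor\Big)+F\Big(\Big\lceil\frac{u+u'}2\Big\rceil\Big).$$

Thus $F$ is $L^\natural$-convex. Such a function can be minimized with a number of operations and evaluations polynomial in the dimension and the logarithm of the diameter of its domain (Murota 2003, §10.3). Here the domain is given by explicit difference constraints, and one evaluation requires $K$ linear programs.

Let $\phi(m)$ be the minimum of $F$. By Theorem 1,

$$\phi(m)=\min\{c^Ty+\alpha\hat q(y):y\in B_m\},$$

so $\phi$ is convex. Binary search on the sign of $\phi(m+1)-\phi(m)$ solves (3).

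The same algorithm minimizes any linear function that is bounded below on $Z$. Separation follows from its equivalence with optimization (Grötschel et al. 1988). □

Let $\nu_{\rm D}=\min\{c^Ty+\alpha\tilde q(y):y\in B\}$ be the dual decomposition bound. For integer loads it equals the LP bound. Rounding every coordinate up, as in Proposition 1 of Bodur and Luedtke (2014), bounds the gap by $\sum_ic_i$. On circular networks the sum can be replaced by a minimum.

COROLLARY 2. *For a circular network with infinite limits, $\nu_{\rm IP}\le\nu_{\rm D}+\min_ic_i$.*

*Proof.* Take a point attaining $\nu_{\rm D}$, and add less than one server of the cheapest type to obtain a point $y$ with integer head count. This does not increase $\tilde q$, since $Q$ is nonincreasing and a Bernoulli variable can be added to any rounding. By Theorem 1, the average objective value of $y^\tau$ is $c^Ty+\alpha\tilde q(y)\le\nu_{\rm D}+\min_ic_i$. □

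## 5. Limits of the approach

We now consider arbitrary networks. We first construct scenarios whose cost has a single kink near a chosen point. These scenarios yield both the converse of Theorem 2 and the hardness results.

### 5.1. Scenarios with a single kink

A set $A\subseteq\mathcal I$ is a *hinge* if $A=N(C)\setminus N(D)$ for sets of classes $C\ne\emptyset$ and $D$ such that the sets $N_j\setminus N(D)$, $j\in C$, are nonempty and have a connected intersection graph. Each $N_j$ is a hinge, as is each nonempty $N_j\setminus N_l$. So is the set of types in any connected component of the network that contains a class.

LEMMA 2. *Let $A=N(C)\setminus N(D)$ be a hinge, let $\rho\ge1$ and $\beta$ be integers with $|\beta|\le\rho$, and let $\bar y\ge4\rho Je$ be an integer vector. There are an integer load vector $\lambda$, an affine function $L$, and $\kappa>0$ such that*

$$Q(\bar y+\delta,\lambda)\ge L(\delta)+\kappa(\beta-\delta(A))^+\qquad\text{for all }\delta\ge-\bar y,\tag{8}$$

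*with equality when $\|\delta\|_1\le\rho$. If $D=\emptyset$ and $p=e$, then $L=0$ and $\kappa=1$.*

*Proof.* Put $W=N(D)$. For $i\in W$, let $\pi_i=\max\{p_j:j\in D,\ i\in N_j\}$. Let $\kappa$ be the smallest of the numbers $p_j$ for $j\in C$ and $\pi_i$ for $i\in W\cap N(C)$.

For each $i\in A$, divide $\bar y_i$ among its classes in $C$ in integer amounts $\bar v_{ij}\ge4\rho$. Give class $j\in C$ the load $\sum_{i\in A\cap N_j}\bar v_{ij}$, and add $\beta$ to one of these loads. Give each class in $D$ the load $e^T\bar y+\rho$, and all other classes load zero. With $y=\bar y+\delta$, define

$$L(\delta)=\sum_{j\in D}p_j\lambda_j-\sum_{i\in W}\pi_iy_i,\qquad \epsilon=\lambda(C)-y(A)=\beta-\delta(A).$$

For $\theta\in\{0,\kappa\}$, complete $\pi$ to a solution of (2) as follows. Set $\gamma_j=p_j$ on $D$, $\gamma_j=\theta$ on $C$, $\pi_i=\theta$ on $A$, and all remaining entries to zero. This solution is feasible and has value $L(\delta)+\theta\epsilon$, which proves (8).

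Now let $\|\delta\|_1\le\rho$, so that $|\epsilon|\le2\rho$. If $\epsilon\le0$, leave $-\epsilon$ units of one type in $A$ idle. If $\epsilon>0$, set aside $\epsilon$ units of the load of a class $j^*\in C$. We choose $j^*$ so that either $p_{j^*}=\kappa$, or $N_{j^*}$ contains some $i^*\in W$ with $\pi_{i^*}=\kappa$. In the first case these units abandon. In the second they are served by $i^*$, which has $y_{i^*}\ge3\rho$.

The remaining capacities in $A$ and loads in $C$ have equal totals. They differ from the marginals of $\bar v$ by at most $\|\delta\|_1+|\beta|+|\epsilon|\le4\rho$ in the $1$-norm. Route these differences along a spanning tree of the connected bipartite graph on $A\cup C$. Each $\bar v_{ij}$ changes by at most $4\rho$, so it stays nonnegative.

Finally, assign all remaining capacity of each $i\in W$ to one of its classes in $D$ with penalty $\pi_i$. No load in $D$ is exceeded, and the total cost is $L(\delta)+\kappa\epsilon^+$. □

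### 5.2. Necessity of circularity

Four types can be split into two pairs in three ways. We call them a *bad quartet* if, for each of the three splits, some hinge meets the four types in exactly one of its two pairs. This is a violation of weak compatibility in the sense of Bandelt and Dress (1992).

LEMMA 3. *Suppose the network has a bad quartet. For any penalties, there are finite limits, at most four integer scenarios, and a point $y^*\in B$ with integer head count such that $q(y^*)<\hat q(y^*)$.*

*Proof.* Take $\rho=2$ and $\bar y=8Je$. Let $\delta^*$ equal $1/2$ on the quartet and zero elsewhere. Put $y^*=\bar y+\delta^*$ and $n=\lceil y^*\rceil$. Apply Lemma 2 with $\beta=1$ to each of the three hinges. If the quartet lies in one connected component, apply it also to that component with $\beta=2$. In each case $\delta^*(A)=\beta$.

Suppose that a rounding $Y=\bar y+\Delta$ of $y^*$ has $\mathbb Eq(Y)=q(y^*)$. Outside the quartet, $Y_i\le n_i=\mathbb EY_i$, so $\Delta_i=0$. Since (8) is tight at $\delta^*$, we must have $\mathbb E(\beta-\Delta(A))^+=0$ for each chosen hinge. Together with $\mathbb E\Delta(A)=\beta$, this gives $\Delta(A)=\beta$ almost surely.

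Label the quartet $1,2,3,4$. The three pairs form a triangle or a star. For the triangle $12,13,23$, adding the three equations gives $2(\Delta_1+\Delta_2+\Delta_3)=3$. For the star $12,13,14$, the quartet lies in one component, so also $\sum_{i=1}^4\Delta_i=2$. Adding the three pair equations then gives $2\Delta_1+2=3$. Both conclusions contradict integrality. □

A set family is *$D$-circular* if its ground set has a cyclic order in which every member, and every difference of two members, is an arc or is empty. The *trace* of a set on $P$ is its intersection with $P$. We write $123$ for $\{1,2,3\}$.

PROPOSITION 1 **(Safe 2021)**. *If a family is not $D$-circular, then some of its members have, on some set $P$ and up to relabeling, traces of one of the following forms:*

1. *$|P|=4$, and the traces are not $D$-circular.*
2. *$P=\{1,\dots,5\}$, and the traces are $\{123,234,3\}$, $\{45,15,1245\}$, or $\{1,3,1345,1235\}$.*
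3. *$P=\{0,1,\dots,k\}$ with $k\ge4$, and the traces are $\{1,2\},\{2,3\},\dots,\{k,1\}$.*
4. *$P$ is as in case 3, and the traces are the complements in $P$ of those sets.*

This is Safe's list of forbidden submatrices, with all the four-column matrices collected in case 1.

THEOREM 3. *Assume that $N_j\cup N_l\ne\mathcal I$ for all $j,l\in\mathcal J$, and fix any positive penalties. The description in Theorem 2 equals $\operatorname{conv}(Z)$ for all integer scenarios and all limits if and only if the network is circular. If it is not circular, there is an instance with at most four integer scenarios for which no number of rounds of head-count MIR gives the convex hull.*

*Proof.* Sufficiency is Theorem 2. Suppose that the network is not circular. It is enough to find a bad quartet. Indeed, the point $(q(y^*),y^*)$ of Lemma 3 lies outside $\operatorname{conv}(Z)$. It satisfies all base cuts and has integer head count, so it survives every round of (7).

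The family $\{N_j\}$ is not $D$-circular. Otherwise, since the network is not circular, some arc $N_j$ would extend beyond an arc $N_l$ at both ends. As $N_j\ne\mathcal I$, the difference $N_j\setminus N_l$ would not be an arc. We may therefore go through the cases of Proposition 1.

*Case 1.* For each split of $P$ into pairs, there is a cyclic order in which those two pairs are the only nonempty sets that are not arcs. Hence one of the two pairs is the trace of some $N_j$ or $N_j\setminus N_l$. So $P$ is a bad quartet.

*Case 2.* The table gives a bad quartet and the traces of its three hinges. The unions in the three rows are connected through types $2$, $5$ and $5$, respectively.

| Traces of classes | Quartet | Traces of hinges | Pairs |
|---|---|---|---|
| $123,\ 234,\ 3$ | $1345$ | $123;\ \ 234;\ \ (123\cup234)\setminus3$ | $13,\ 34,\ 14$ |
| $45,\ 15,\ 1245$ | $1234$ | $1245\setminus45;\ \ 1245\setminus15;\ \ 45\cup15$ | $12,\ 24,\ 14$ |
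| $1,\ 3,\ 1345,\ 1235$ | $1234$ | $1345\setminus3;\ \ 1235\setminus3;\ \ (1345\cup1235)\setminus(1\cup3)$ | $14,\ 12,\ 24$ |

*Case 3.* There are hinges with traces $\{1,2\}$, $\{2,3\}$ and $\{3,4,\dots,k,1\}$. So $\{0,1,2,3\}$ is a bad quartet.

*Case 4.* Number the classes so that the trace of $N_j$ omits $\{j,j+1\}$ for $j<k$, and that of $N_k$ omits $\{k,1\}$. All of these sets contain type $0$.

Suppose that $N_1,\dots,N_k$ cover $\mathcal I$. A minimal subcover has at least three members by assumption. Three of them have types $i_1,i_2,i_3$ that belong to no other member of the subcover, and $\{0,i_1,i_2,i_3\}$ is a bad quartet.

Otherwise some type $i^*$ lies in none of $N_1,\dots,N_k$. The hinges $N_1$, $N_3$ and $N_k\setminus N_2$ meet $\{0,2,3,i^*\}$ in $\{0,3\}$, $\{0,2\}$ and $\{2,3\}$, so this quartet is bad. □

REMARK 2. The assumption in Theorem 3 cannot simply be dropped. Let $I=3$, let the loads be integer, and let $y$ have integer head count $m$. By network flow integrality, each $Q(y,\lambda^k)$ equals $\mathbb EQ(Y,\lambda^k)$ for some rounding supported on $\{y'\in B_m:\lfloor y\rfloor\le y'\le\lceil y\rceil\}$. The integer points of this set are affinely independent, so the rounding is the same for all $k$. Thus $q(y)=\hat q(y)$, and the proof of Theorem 2 applies. Yet the network with sets $1,2,3,123$ is not circular.

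The next result says when rounding after aggregation is unnecessary. It needs no assumption on the network.

COROLLARY 3. *For any network and any fixed positive penalties, the following are equivalent:*

- *(a) The network is linear.*
- *(b) $\tilde q=\hat q$ for all scenarios and all limits.*
- *(c) $q=\hat q$ for all integer scenarios and all limits.*

*Proof.* Add an idle type that belongs to no $N_j$. The enlarged network satisfies the assumption of Theorem 3. Cutting the circle at the idle type shows that it is circular exactly when the original network is linear. None of $q,\tilde q,\hat q$ depends on the idle coordinate, because that coordinate can be rounded independently.

If (a) holds, choose the idle coordinate to make the head count an integer. Theorem 1 then gives (b). Since $\tilde q=q$ for integer loads, (b) implies (c). Finally, (c) implies (a) by Theorem 3. □

### 5.3. Hardness near the long chain

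In the integrated model of Bodur and Luedtke (2014), an integer number of servers of each type is assigned to each shift, at a cost that depends on the type and the shift. The staffing level in a period is bounded by the number of servers whose shifts cover it. The objective is the shift cost plus $\alpha$ times the sum of the periods' expected abandonment costs.

THEOREM 4. *Each of the following problems is strongly NP-hard, even with equal penalties and no limits:*

- *(a) Problem (3) on the long chain with one skill added, that is, with one type added to one set $N_j$.*
- *(b) Problem (3) on the long chain when each type serves both of its classes at rate $1$ or both at rate $0.9$.*
- *(c) The integrated model on the long chain with unit rates, three periods, and the two shifts $\{1,2\}$ and $\{2,3\}$.*

*Proof.* We first show how to encode a system of constraints $\underline\beta\le\delta(A)\le\bar\beta$ in integer variables $\delta$, where each $A$ is a hinge with $D=\emptyset$. Take $p=e$, $\rho=200I$ and $\bar y=4\rho Je$. For each constraint, create the two scenarios of Lemma 2 with $\beta=\underline\beta$ and $\beta=\bar\beta$. Let $c$ be the sum of the incidence vectors of the sets $A$, and let $\alpha=K$. We have the identity

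$$x+(\underline\beta-x)^++(\bar\beta-x)^+=\bar\beta+(\underline\beta-x)^++(x-\bar\beta)^+.$$

By (8), the objective at $\bar y+\delta$ is therefore at least a known constant plus the total constraint violation, with equality if $\|\delta\|_1\le\rho$.

Each system below, if feasible, has a solution with $\|\delta\|_1\le\rho$. The optimal value then equals the constant exactly when the system is feasible. All numbers in the construction are polynomially bounded.

For (a) and (c), we reduce from the following problem: find $\omega\in\{0,1\}^V$, with some coordinates prescribed, that satisfies given equations $\omega_f+\omega_g=\omega_h$. This problem is NP-complete, because a clause of positive one-in-three satisfiability (Garey and Johnson 1979) is expressed by two such equations.

*(a)* Let $d=2|V|+2$ and $I=3d$, and add type $2d+1$ to $N_d=\{d,d+1\}$. Consider the three sequences of types

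$$(d,d-1,\dots,1),\qquad(d+1,\dots,2d),\qquad(2d+1,\dots,3d).$$

Let $\xi^r_l$ be the sum of $\delta$ over the first $l$ types of sequence $r$. These sums can take arbitrary integer values. A prefix of length at least two is a hinge. So is the union of one such prefix from each sequence, connected through class $d$. We may therefore bound each $\xi^r_l$ and each sum $\xi^1_l+\xi^2_{l'}+\xi^3_{l''}$, for indices at least two.

Impose $\xi^r_2=0$ for all $r$. Give each variable $f$ two indices $f^+,f^-\ge3$ of its own, and impose

$$\xi^r_{f^+}+\xi^{r'}_{f^-}+\xi^{r''}_2=0$$

for every permutation $(r,r',r'')$ of $(1,2,3)$. These equations say that $\xi^r_{f^+}=\omega_f$ and $\xi^r_{f^-}=-\omega_f$ for a common integer $\omega_f$, which we bound as required. The equation $\omega_f+\omega_g=\omega_h$ becomes $\xi^1_{f^+}+\xi^2_{g^+}+\xi^3_{h^-}=0$. A solution with $\xi^r_1=0$ has $\|\delta\|_1\le2I$.

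*(b)* We adapt the coloring reduction used for periodic timetabling (Odijk 1994). Rescale the rates to $\mu_i\in\{9,10\}$. The abandonment cost is then $Q((\mu_iy_i)_i,\lambda)$. The encoding applies to the capacity deviations $\delta_i=\mu_i(y_i-\bar y_i)\in\mu_i\mathbb Z$, with the cost of type $i$ multiplied by $\mu_i$.

Group the types into consecutive pairs, and let $\xi_l$ be the sum of $\delta$ over the first $l$ pairs. Any two or more consecutive types form a hinge, so we may bound each $\xi_l$ and each difference $\xi_l-\xi_{l'}$. A *free* pair has rates $(9,10)$ and can contribute any integer. A *rigid* pair has rates $(10,10)$ and can contribute exactly the multiples of $10$.

Given a graph, create a free pair for each vertex $f$, and impose $0\le\xi_f\le9$. For each edge $fg$, create a free pair $l$ followed by a rigid pair $l+1$, and impose

$$\xi_l=\xi_f,\qquad1\le\xi_{l+1}-\xi_g\le9.$$

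These constraints can be met exactly when $\xi_f\ne\xi_g$. The system is thus feasible exactly when the graph is $10$-colorable. All sums lie in $[0,18]$, and a free pair can contribute $x$ as $(-9x,10x)$. Hence a feasible system has a solution with $\|\delta\|_1\le171I$.

*(c)* Abandonment costs are nonincreasing in staffing, so we may take staffing equal to coverage. If the two shifts have $\bar y+\delta$ and $\bar y+\delta'$ servers, the three periods have staffing vectors

$$\bar y+\delta,\qquad 2\bar y+\delta+\delta',\qquad \bar y+\delta'.$$

We encode one system in each period, padding with zero-load scenarios to equalize their number. The cost vector of a shift is the sum of the cost vectors of its two periods.

Let $\xi_l$ and $\xi'_l$ be the sums of $\delta$ and $\delta'$ over the first $2l$ types. Each index $l$ supplies a triple $(\xi_l,\xi'_l,\xi_l+\xi'_l)$ whose first two entries are arbitrary integers. Periods $1$, $3$ and $2$ control the three positions, respectively. We may therefore bound any entry, and equate any two entries in the same position.

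For each variable $f$, use two triples of the forms $(\omega_f,0,\omega_f)$ and $(0,\omega_f,\omega_f)$, linked through their third entries and bounded as required. For each equation $\omega_f+\omega_g=\omega_h$, use a triple whose entries are equated with copies of $\omega_f$, $\omega_g$ and $\omega_h$. In a solution every entry is $0$ or $1$, so each period's deviation can be chosen with $1$-norm at most $I$. □

In the setting of (c), each period's staffing problem is solvable in polynomial time by Corollary 1, and covering given staffing levels is a totally unimodular problem. The hardness comes from making the two decisions together.

## 6. Numerical illustration

Consider the long chain with three types, infinite limits, $c=p=e$ and $\alpha=6$. There are three scenarios. In scenario $k$, class $k$ has load $1/2$ and the other classes have none. Then

$$6q(y)=\sum_{j=1}^3(1-2y_j-2y_{j+1})^+,\qquad6\tilde q(y)=\sum_{j=1}^3(1-y_j-y_{j+1})^+.$$

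Table 1 lists the optimal values of four relaxations. Each lower bound follows from the listed inequality and $z\ge0$, and is attained at the listed point.

**Table 1.** Bounds for the three-type chain. The integer optimum is $2$.

| Relaxation | Inequality | Optimal $y$ | Value |
|---|---|---|---|
| Benders cuts | $6z\ge3-4e^Ty$ | $e/4$ | $3/4$ |
| Benders cuts and head-count MIR | $6z\ge3-3e^Ty$ | $e/3$ | $1$ |
| Scenario convex hulls | $6z\ge3-2e^Ty$ | $e/2$ | $3/2$ |
| Scenario convex hulls and head-count MIR | $6z\ge2-e^Ty$ | $(1,0,0)$ | $2$ |

With fractional loads, neither ingredient of Theorem 2 suffices alone. The two ingredients correspond to the two levels, scenario and aggregate, at which Bodur and Luedtke (2014) strengthen their cuts.

## 7. Concluding remarks

On a circular network with class-dependent service rates, the only integrality information that separate scenarios miss in a single period is that the head count is an integer. This suggests using head-count disjunctions for both cutting and branching in multiperiod models, although Theorem 4(c) shows that those models remain hard.

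Two cases are left open. We have not classified the exact networks in which two classes together reach every type. Also, the test instances of Bodur and Luedtke (2014) slow each server's secondary skill by 10%, and neither Theorem 2 nor Theorem 4(b) covers that particular pattern. Cuts derived for the undiscounted rates remain valid for those instances, because slower service can only increase abandonment, but they need not give the convex hull.
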